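\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Short Proof of the Sweep-Cut Guarantee for\\ Thresholded Local Hyper-Flow Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholded Local Hyper-Flow Diffusion (TL-HFD) \citep{tlhfd} finds a cluster in a submodular hypergraph by approximately minimizing a convex objective and then sweeping over level sets. Its main guarantee says that every near-minimizer satisfying a sweep-locality condition has a level set with small boundary. We give a shorter, self-contained proof, with a weaker hypothesis and a smaller constant. We fix the best level set at the outset and use its expansion to bound the objective, so the reweighted cuts and the averaging against signed excess mass in the earlier proof are not needed. We also obtain the convergence bounds for exact, thresholded and box-constrained updates from one telescoping sum, which completes the early-stopping guarantee. Finally, applying the sweep argument to the squared heights gives a guarantee with no locality condition.
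\end{abstract}

\section{Introduction}
In \emph{local clustering}, one is given a few seed vertices in a large network and looks for a nearby set with a small boundary. Flow diffusion does this by solving a convex program for a vector of vertex heights and returning one of its level sets. \citet{pnorm} introduced the method for graphs, and \citet{hfd} extended it to submodular hypergraphs as Hyper-Flow Diffusion (HFD). Their rounding theorems concern the exact optimizer. \citet{tlhfd} designed a local subgradient solver, TL-HFD, and showed that it can be stopped early. Their central result, Theorem~2 of that paper, rounds an approximate minimizer to a set of expansion $O(\sqrt{\Phi(C)})$. Here $\Phi(C)$ is the conductance of a target cluster, and the constant depends on seed overlap, accuracy and a locality parameter.

Their proof follows the scheme used for graphs. It gives each hyperedge a perturbed length, and compares the reweighted cut of a level set with the excess mass inside it. The excess can be negative, so the proof restricts to the levels where it is positive and selects one by averaging. It then converts both quantities back into an ordinary cut and an ordinary volume. Is this detour necessary? We show that it is not. If every level set expands well, the quadratic term of the objective dominates its linear term, and the objective cannot be very negative. A target cluster of low conductance makes the minimum very negative. Comparing the two bounds proves the theorem. This paper contains the following.

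\begin{enumerate}
\item \textbf{A direct proof of the sweep theorem.} Theorem~\ref{thm:sweep} implies Theorem~2 of \citet{tlhfd} in full. It allows three times the optimization error and improves the bound by a factor of at least $\sqrt3$. The proof, in Appendix~\ref{app:sweep}, consists of three displayed inequalities and uses only the layer-cake formula for Lov\'asz extensions, which we also prove.

\item \textbf{One convergence argument for all variants.} Theorem~\ref{thm:conv} treats every vertex that is not updated in the same way, whether it is distant or was skipped by thresholding. It yields Theorem~1 and Corollary~1 of \citet{tlhfd}, and with Theorem~\ref{thm:sweep} it yields their early-stopping result, Corollary~2.

\item \textbf{Rounding without locality.} Theorem~\ref{thm:free} applies to every near-minimizer, whatever its support. It is a by-product, and the other results do not use it.
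\end{enumerate}

\textbf{Related Work.} Appendix~\ref{app:related} compares our arguments with the earlier ones and records the origin of each ingredient.

\section{Preliminaries}
\textbf{Submodular hypergraphs.}
Let $\V$ be a finite vertex set and $\E$ a finite family of nonempty hyperedges $e\subseteq\V$. Each $e$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to\R_{\ge0}$ with $w_e(\emptyset)=w_e(e)=0$. Symmetry is not required. For $U\subseteq\V$ we write $w_e(U):=w_e(U\cap e)$, and $a(U):=\sum_{v\in U}a_v$ for a vector $a$.

\textbf{Degrees, volume, and conductance.}
The degrees $d_v:=\sum_{e\ni v}\vartheta_e$ are assumed positive. Put $D:=\operatorname{diag}(d)$, $\vol(U):=d(U)$ and $\vol(\partial U):=\sum_e\vartheta_ew_e(U)$. The \emph{expansion} of a nonempty set $U$ is $\vol(\partial U)/\vol(U)$. Its \emph{conductance} is $\Phi(U):=\vol(\partial U)/\min\{\vol(U),\vol(\V\setminus U)\}$. The two agree when $\vol(U)\le\vol(\V\setminus U)$. We use the notation $\|x\|_D^2:=\sum_vd_vx_v^2$ and $\|g\|_{D^{-1},U}^2:=\sum_{v\in U}g_v^2/d_v$.

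\textbf{Lov\'asz extensions and sweeps.}
Let $B_e$ consist of the vectors $\rho$ supported on $e$ with $\rho(e)=0$ and $\rho(U)\le w_e(U)$ for all $U\subseteq e$. The Lov\'asz extension is $f_e(x):=\max_{\rho\in B_e}\langle\rho,x\rangle$. It is nonnegative because $0\in B_e$. For $x\ge0$ and $h>0$ let $S_h=S_h(x):=\{v:x_v\ge h\}$. The classical layer-cake formulas are
\begin{equation}\label{eq:layer}
\langle a,x\rangle=\int_0^\infty a(S_h)\,dh,
\qquad
f_e(x)=\int_0^\infty w_e(S_h)\,dh
\end{equation}
\citep{edmonds,lovasz}; Appendix~\ref{app:layer} recalls the proof. For $x\ne0$, the best expansion found by a sweep is
\[
\varphi(x):=\min_{h>0,\ S_h\neq\emptyset}\frac{\vol(\partial S_h)}{\vol(S_h)}.
\]
The minimum is attained, since there are finitely many level sets.

\textbf{HFD diffusion objective.}
Fix a seed set $S$ and parameters $\delta,\sigma>0$. Let $\Delta_v:=\delta d_v$ on $S$ and $\Delta_v:=0$ elsewhere. Define
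\[
\nu(x):=\sum_e\vartheta_ef_e(x)^2,
\qquad
F(x):=\tfrac12\nu(x)+\tfrac\sigma2\|x\|_D^2-\langle\Delta-d,x\rangle .
\]
The function $F$ is strongly convex, and $x^\star$ denotes its minimizer over $x\ge0$.

\section{Thresholded Local Hyper-Flow Diffusion (TL-HFD)}
We first recall the algorithm of \citet{tlhfd} and bound its optimization error. The sweep theorem in Section~\ref{sec:sweep} can be read independently.

\textbf{Locality and subgradients.}
For $x\ge0$, let $A(x):=\supp(x)\cup S$, and let $L(x)\supseteq A(x)$ be the union of the hyperedges that meet $A(x)$. Choose any $\rho_e\in B_e$ with $\langle\rho_e,x\rangle=f_e(x)$, and set
\[
g(x):=\sum_e\vartheta_ef_e(x)\rho_e+\sigma Dx-(\Delta-d).
\]

\begin{lemma}\label{lem:grad}
For all $x,z\ge0$ we have $F(x)-F(z)\le\langle g(x),x-z\rangle-\frac\sigma2\|x-z\|_D^2$. Moreover, $g_v(x)=d_v$ for every $v\notin L(x)$.
\end{lemma}
\begin{proof}
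Appendix~\ref{app:grad}.
\end{proof}

\textbf{The update.}
Fix a ceiling $R\in(0,\infty]$. Let $\X:=\{x\in\R^\V:0\le x_v\le R\text{ for all }v\}$, and let $\Pi$ clip each coordinate to $[0,R]$. Start from any $x^{(0)}\in\X$, and write $g^{(t)}:=g(x^{(t)})$ and $L_t:=L(x^{(t)})$. At step $t$, choose any set $U_t$ with $A(x^{(t)})\subseteq U_t\subseteq L_t$ and put
\begin{equation}\label{eq:update}
x^{(t+1)}_v:=
\begin{cases}
\Pi\bigl(x^{(t)}_v-\eta_{t+1}g^{(t)}_v/d_v\bigr),&v\in U_t,\\
0,&v\notin U_t,
\end{cases}
\qquad \eta_{t+1}:=\frac1{\sigma(t+1)}.
\end{equation}
This covers the three methods of \citet{tlhfd}. With $R=\infty$ and $U_t=L_t$ it is the exact projected subgradient step, since by Lemma~\ref{lem:grad} that step also leaves the coordinates outside $L_t$ at zero. TL-HFD takes $U_t$ to be $A(x^{(t)})$ together with the $k$ other vertices of $L_t$ that have the highest score; the scoring rule plays no role here. The box-constrained variant takes $R=(\delta-1)/\sigma$.

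The \emph{push} at $u$ is $\kappa^{(t)}(u):=\max\{0,-g^{(t)}_u/d_u\}$, and the \emph{skipped set} is $B^{(t)}:=\{u\in L_t\setminus U_t:\kappa^{(t)}(u)>0\}$. For $T\ge1$, let $\hat x^{(T)}$ minimize $F$ among $x^{(0)},\dots,x^{(T-1)}$.

\begin{theorem}[Convergence for arbitrary update sets]\label{thm:conv}
For every $z\in\X$,
\[
F(\hat x^{(T)})-F(z)\le\frac1T\sum_{t=0}^{T-1}\Biggl(\frac{\|g^{(t)}\|^2_{D^{-1},U_t}}{2\sigma(t+1)}+\sum_{u\in B^{(t)}}d_u\kappa^{(t)}(u)z_u\Biggr).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:conv}.
\end{proof}

\textbf{Interpretation.}
Leaving a vertex $v$ at zero is the same as deleting its coordinate from the subgradient. This changes the usual one-step estimate by $-g^{(t)}_vz_v$, which can be positive only on the skipped set.

\begin{corollary}[{\citealp[Theorem~1 and Corollary~1]{tlhfd}}]\label{cor:gap}
Suppose that $R=\infty$, or that $\delta>1$ and $R=(\delta-1)/\sigma$. Let $\bar x\ge\|x^\star\|_\infty$ and
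$\varepsilon_{\rm loc}(T):=\frac1{2\sigma T}\sum_{t<T}\|g^{(t)}\|^2_{D^{-1},L_t}/(t+1)$. Then
\begin{equation}\label{eq:gap}
F(\hat x^{(T)})-F(x^\star)\le\varepsilon_{\rm loc}(T)+\frac{\bar x}T\sum_{t<T}\sum_{u\in B^{(t)}}d_u\kappa^{(t)}(u).
\end{equation}
\begin{enumerate}
\item[(a)] For exact updates the last term is zero. Also, $\varepsilon_{\rm loc}(T)\le\frac{1+\log T}{2\sigma T}\max_{t<T}\|g^{(t)}\|^2_{D^{-1},L_t}$.
\item[(b)] If $|g^{(t)}_v|\le B_{\rm loc}d_v$ for all $t<T$ and $v\in L_t$, the right side of \eqref{eq:gap} is at most
$\varepsilon_{\rm vol}(T):=\varepsilon_{\rm loc}(T)+\frac{\bar xB_{\rm loc}}T\sum_{t<T}\vol(B^{(t)})$.
\item[(c)] For the box-constrained variant with $\delta\ge2$ and all $w_e\le1$, the values $\bar x=(\delta-1)/\sigma$ and $B_{\rm loc}=(\delta-1)(1/\sigma+2)$ are admissible.
\end{enumerate}
\end{corollary}
\begin{proof}
Appendix~\ref{app:gap}.
\end{proof}

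\subsection{Sweep-Cut Guarantees}\label{sec:sweep}
Fix a target cluster $C\subset\V$ with $\vol(\partial C)>0$. The following assumptions are those of \citet{tlhfd}, who adopt them from \citet{hfd}.

\begin{assumption}[Seed overlap]\label{a1}
There are $\alpha,\beta\in(0,1]$ for which $\vol(S\cap C)$ is at least both $\alpha\vol(C)$ and $\beta\vol(S)$.
\end{assumption}
\begin{assumption}[Target volume]\label{a2}
$\vol(C)\le\vol(\V\setminus C)$.
\end{assumption}
\begin{assumption}[Parameters]\label{a3}
All cut-costs take values in $[0,1]$, $\delta=3/\alpha$, and $\sigma\le\beta\Phi(C)/3$.
\end{assumption}

Optimization error is measured against
\[
D_C:=\frac{\vol(C)^2}{2\vol(\partial C)}=\frac{\vol(C)}{2\Phi(C)}.
\]
For $K\ge0$, the \emph{$K$-sweep locality} condition of \citet{tlhfd} is $\sum_e\vartheta_ef_e(x)\ell_b(e)\le K\sqrt{\nu(x)}$. Here $\ell_b(e):=\max\{\vol(C)^{-1/2},f_e(x)/\sqrt{\nu(x)}\}$, with $0/0$ read as $0$. Since $\ell_b(e)\ge\vol(C)^{-1/2}$, the condition implies
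\begin{equation}\label{eq:K}
\sum_e\vartheta_ef_e(x)\le K\sqrt{\vol(C)\,\nu(x)},
\end{equation}
and we assume only this.

\begin{theorem}[Sweep bound]\label{thm:sweep}
Under Assumptions~\ref{a1}--\ref{a3}, let $x\ge0$ satisfy \eqref{eq:K} and $F(x)-F(x^\star)\le\varepsilon<3D_C$. Then for some $h>0$ the set $S_h$ is nonempty and
\[
\frac{\vol(\partial S_h)}{\vol(S_h)}\le\frac{3K}{\alpha}\sqrt{\frac{\Phi(C)}{3-\varepsilon/D_C}}.
\]
When $\vol(S_h)\le\vol(\V\setminus S_h)$, the left side equals $\Phi(S_h)$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:sweep}.
\end{proof}

\begin{remark}[Recovery of the original statement]
Theorem~2 of \citet{tlhfd} assumes $K$-sweep locality and $\varepsilon<D_C$, and has $1-\varepsilon/D_C$ in place of $3-\varepsilon/D_C$. Its hypotheses imply ours, and our conclusion implies its conclusion.
\end{remark}

\begin{corollary}[Early stopping]\label{cor:early}
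Under Assumptions~\ref{a1}--\ref{a3} and the hypotheses of Corollary~\ref{cor:gap}(b), suppose that $\varepsilon_{\rm vol}(T)<3D_C$. With $\zeta_T:=\vol(\supp(\hat x^{(T)}))/\vol(C)$, some nonempty level set of $\hat x^{(T)}$ has expansion at most
\[
\frac{3\sqrt{\zeta_T}}{\alpha}\sqrt{\frac{\Phi(C)}{3-\varepsilon_{\rm vol}(T)/D_C}}.
\]
This also bounds its conductance if it has at most half the total volume.
\end{corollary}
\begin{proof}
Appendix~\ref{app:early}.
\end{proof}

This contains Corollary~2 of \citet{tlhfd}, where the locality factor is $1+\sqrt{\zeta_T}$.

\textbf{Removing sweep locality.}
To control $\zeta_T$, \citet[Theorem~3]{tlhfd} bound the volume activated during a run in terms of the pushes observed along it. For the purpose of rounding, such a bound can be avoided.

\begin{theorem}[Sweep bound without locality]\label{thm:free}
Under Assumptions~\ref{a1}--\ref{a3}, let $x\ge0$ satisfy $F(x)-F(x^\star)\le\varepsilon<3D_C$. Then for some $h>0$ we have $0<\vol(S_h)\le\delta\vol(S)$ and
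\[
\frac{\vol(\partial S_h)}{\vol(S_h)}\le\frac{6}{\sqrt{\alpha\beta}}\sqrt{\frac{\Phi(C)}{3-\varepsilon/D_C}}.
\]
When $\delta\vol(S)\le\vol(\V)/2$, the left side equals $\Phi(S_h)$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:free}.
\end{proof}

At $\varepsilon=0$ the bound is $\sqrt{12\Phi(C)/(\alpha\beta)}$. The bound stated by \citet[Theorem~1]{hfd} for the exact optimizer is $O(\sqrt{\Phi(C)}/(\alpha\beta))$.

\textbf{Conclusion.}
The early-stopping guarantee for TL-HFD follows from two estimates. A telescoping sum shows that the algorithm makes $F$ small, and a completed square shows that a vector with small $F$ has a level set of small expansion.

\textbf{Limitations.}
The algorithm is unchanged, and we make no new claim about its running time or empirical performance. The error bound \eqref{eq:gap} still depends on the run, and we do not show that its skipped-vertex term tends to zero. Theorem~\ref{thm:free} does not subsume Theorem~\ref{thm:sweep}, whose bound is smaller when $K<2\sqrt{\alpha/\beta}$.

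\begin{thebibliography}{99}
\bibitem[Chaitanya et~al.(2026)]{tlhfd}
M.~Chaitanya, S.~Dalleiger, and L.~Ruiz.
Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.

\bibitem[Chen et~al.(2021)]{cpw}
L.~Chen, R.~Peng, and D.~Wang.
$\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629, 2021.

\bibitem[Edmonds(1970)]{edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem[Fountoulakis et~al.(2020)]{pnorm}
K.~Fountoulakis, D.~Wang, and S.~Yang.
$p$-norm flow diffusion for local graph clustering. In \emph{ICML}, 2020. arXiv:2005.09810.

\bibitem[Fountoulakis et~al.(2021)]{hfd}
K.~Fountoulakis, P.~Li, and S.~Yang.
Local hyper-flow diffusion. In \emph{NeurIPS}, 2021. arXiv:2102.07945.

\bibitem[Hazan et~al.(2007)]{hak}
E.~Hazan, A.~Agarwal, and S.~Kale.
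Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Li and Milenkovic(2018)]{lm}
P.~Li and O.~Milenkovic.
Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering. In \emph{ICML}, 2018. arXiv:1803.03833.

\bibitem[Lov\'asz(1983)]{lovasz}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem[Satayeva et~al.(2026)]{sgp}
M.~Satayeva, A.~Gionis, and M.~C.~Pindiprolu.
Fast local graph clustering via $\ell_1$ diffusion. arXiv:2612.29304, 2026.

\bibitem[Wei and Yang(2026)]{wy}
Z.~Wei and M.~Yang.
A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

\bibitem[Yoshida(2019)]{yoshida}
Y.~Yoshida.
Cheeger inequalities for submodular transformations. In \emph{SODA}, 2019. arXiv:1708.08781.
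\end{thebibliography}

\appendix
\section*{Appendix}

\section{Related Work}\label{app:related}

\paragraph{Rounding flow diffusions.}
Perturbed edge lengths and the comparison of reweighted cuts with excess mass appear in \citet[Section~4.2]{pnorm}, whose theorem is also the rounding step of \citet{cpw}. \citet{hfd} treat submodular hypergraphs, using in addition primal--dual relations and a Rayleigh-quotient bound of \citet{lm}. The closest work is \citet[Appendix~B.6]{tlhfd}, which contains the only earlier proof of the approximate sweep theorem that we know. We keep their test vector $\lambda\mathbf 1_C$, with a different $\lambda$. They too complete a square, to bound the auxiliary ratio $\sqrt{\nu(x)}/\langle\Delta-d,x\rangle$. Our change is to bound $F(x)$ directly in terms of $\varphi(x)$. This removes that ratio, the reweighted cut, the excess function, the restriction to levels of positive excess, and the conversion back to expansion. The Cauchy--Schwarz estimate in Corollary~\ref{cor:early} is one step of their support-volume lemma.

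\paragraph{Cheeger inequalities.}
The sweep inequality \eqref{eq:sweep} is standard, as is its application to a squared vector in \eqref{eq:cheeger}. For submodular costs, see \citet[Section~4.2 of the arXiv version]{yoshida} and \citet{lm}. The shift in Appendix~\ref{app:free} is modeled on the usual median shift in proofs of Cheeger's inequality.

\paragraph{Subgradient methods.}
The telescoping sum in Theorem~\ref{thm:conv} is the standard one for strongly convex losses \citep{hak}. The facts in Lemma~\ref{lem:grad}, the use of the sign of $g$ outside $L_t$, and the coordinate estimate in Corollary~\ref{cor:gap}(c) come from \citet{tlhfd}. They analyze the exact update first, describe thresholding by an error vector through a five-case check, and then telescope a second time while comparing the thresholded and exact steps. Deleting coordinates of the subgradient at the start merges these arguments. We also replace their KKT proof of $\|x^\star\|_\infty\le(\delta-1)/\sigma$ by a truncation.

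\paragraph{Other local objectives.}
Recent work on active-set PageRank \citep{wy} and weighted $\ell_1$ diffusion \citep{sgp} studies local clustering on graphs through objectives different from $F$.

\section{Theoretical Proofs}

\subsection{Proof of the layer-cake formulas (known, included for completeness)}\label{app:layer}
The first formula in \eqref{eq:layer} holds because $x=\int_0^\infty\mathbf 1_{S_h}\,dh$. It gives $\langle\rho,x\rangle\le\int_0^\infty w_e(S_h)\,dh$ for every $\rho\in B_e$. To attain equality, list $e$ as $v_1,v_2,\dots$ in nonincreasing order of $x$. Let $P_i:=\{v_1,\dots,v_i\}$ and $\rho_{v_i}:=w_e(P_i)-w_e(P_{i-1})$. For $U\subseteq e$ and $v_i\in U$, submodularity gives $\rho_{v_i}\le w_e(U\cap P_i)-w_e(U\cap P_{i-1})$. Summing yields $\rho(U)\le w_e(U)$, with equality for every prefix $U=P_i$. Thus $\rho\in B_e$. Every $S_h\cap e$ is a prefix, so this $\rho$ attains equality. \qed

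\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
Since $f_e(x)=\langle\rho_e,x\rangle\ge0$ and $f_e(z)\ge\langle\rho_e,z\rangle$,
\[
\tfrac12f_e(x)^2-\tfrac12f_e(z)^2\le f_e(x)\bigl(f_e(x)-f_e(z)\bigr)\le f_e(x)\langle\rho_e,x-z\rangle .
\]
Sum with weights $\vartheta_e$. Then add the linear terms and the identity
$\frac\sigma2\|x\|_D^2-\frac\sigma2\|z\|_D^2=\langle\sigma Dx,x-z\rangle-\frac\sigma2\|x-z\|_D^2$ to get the first claim. If $v\notin L(x)$, then $x_v=\Delta_v=0$ and $x$ vanishes on every hyperedge containing $v$. Hence $g_v(x)=d_v$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}: Convergence for arbitrary update sets}\label{app:conv}
Let $\Psi_t:=\frac{\sigma t}2\|x^{(t)}-z\|_D^2$. Fix $t$, and write $g:=g^{(t)}$, $\eta:=\eta_{t+1}$ and $y:=x^{(t)}-z$. Let $p$ agree with $g$ on $U_t$ and vanish elsewhere. Since $x^{(t)}$ vanishes outside $U_t$, the update \eqref{eq:update} reads $x^{(t+1)}=\Pi(x^{(t)}-\eta D^{-1}p)$. Clipping moves no coordinate farther from $z\in\X$, so
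\[
\Psi_{t+1}\le\frac1{2\eta}\|y-\eta D^{-1}p\|_D^2
=\Psi_t+\frac\sigma2\|y\|_D^2-\langle p,y\rangle+\frac\eta2\|g\|^2_{D^{-1},U_t}.
\]
Adding the inequality of Lemma~\ref{lem:grad} gives
\[
F(x^{(t)})-F(z)\le\Psi_t-\Psi_{t+1}+\frac\eta2\|g\|^2_{D^{-1},U_t}+\langle g-p,y\rangle .
\]
Because $z\ge0$ and $g_v>0$ outside $L_t$,
\[
\langle g-p,y\rangle=-\sum_{v\notin U_t}g_vz_v\le\sum_{u\in B^{(t)}}d_u\kappa^{(t)}(u)z_u .
\]
Average over $t<T$, using $\Psi_0=0\le\Psi_T$ and $F(\hat x^{(T)})\le F(x^{(t)})$. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}
We first check that $x^\star\in\X$ when $R=(\delta-1)/\sigma$. By \eqref{eq:layer}, clipping a vector $x\ge0$ at $R$ increases no $f_e(x)$. The rest of $F$ is a sum of terms $\frac\sigma2d_vx_v^2-(\Delta_v-d_v)x_v$, each strictly increasing for $x_v\ge R$. So no coordinate of $x^\star$ exceeds $R$.

Theorem~\ref{thm:conv} with $z=x^\star$ and $U_t\subseteq L_t$ now gives \eqref{eq:gap}. For (a), note that $B^{(t)}=\emptyset$ when $U_t=L_t$, and that $\sum_{t<T}1/(t+1)\le1+\log T$. For (b), use $\kappa^{(t)}(u)\le B_{\rm loc}$. For (c), let $x\in\X$. Then $f_e(x)\le R$ by \eqref{eq:layer}, and $-1\le-w_e(e\setminus\{v\})\le\rho_v\le w_e(\{v\})\le1$ for $\rho\in B_e$ and $v\in e$. Therefore $|g_v(x)|/d_v\le R+\sigma R+\max\{\delta-1,1\}=(\delta-1)(1/\sigma+2)$. \qed

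\subsection{Proof of Theorem~\ref{thm:sweep}: Sweep bound}\label{app:sweep}
Write $c:=\vol(C)$, $\Phi:=\Phi(C)$ and $m:=\Delta(C)=\delta\vol(S\cap C)\ge3c$.

\paragraph{The target makes the minimum small.}
Take $\lambda:=m/(2\Phi c)$. By \eqref{eq:layer}, $f_e(\lambda\mathbf 1_C)=\lambda w_e(C)$. Since $w_e(C)^2\le w_e(C)$ and $\sigma\le\Phi/3$,
\begin{equation}\label{eq:test}
-F(x^\star)\ge-F(\lambda\mathbf 1_C)\ge\lambda(m-c)-\frac{\lambda^2}2(\Phi+\sigma)c
\ge\frac23\bigl(\lambda m-\lambda^2\Phi c\bigr)=\frac{m^2}{6\Phi c}\ge3D_C .
\end{equation}
Hence $-F(x)\ge3D_C-\varepsilon>0$, and in particular $x\ne0$.

\paragraph{Expansion keeps the objective large.}
Integrate $\varphi(x)\vol(S_h)\le\vol(\partial S_h)$ over $h>0$. By \eqref{eq:layer}, this gives, for any nonzero $x\ge0$,
\begin{equation}\label{eq:sweep}
\varphi(x)\,\langle d,x\rangle\le\sum_e\vartheta_ef_e(x).
\end{equation}
If $\varphi(x)=0$ we are done. Otherwise, use $\Delta\le\delta d$, then \eqref{eq:sweep} and \eqref{eq:K}, and finally $ab-b^2/2\le a^2/2$:
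\[
3D_C-\varepsilon\le-F(x)\le\delta\langle d,x\rangle-\frac{\nu(x)}2
\le\frac{\delta K\sqrt c}{\varphi(x)}\sqrt{\nu(x)}-\frac{\nu(x)}2
\le\frac{\delta^2K^2c}{2\varphi(x)^2}.
\]
Since $c=2\Phi D_C$ and $\delta=3/\alpha$, this says $\varphi(x)^2\le(3K/\alpha)^2\,\Phi/(3-\varepsilon/D_C)$. \qed

\subsection{Proof of Corollary~\ref{cor:early}: Early stopping}\label{app:early}
Let $x:=\hat x^{(T)}$. Every hyperedge with $f_e(x)>0$ meets $\supp(x)$, so these hyperedges have total weight at most $\vol(\supp(x))=\zeta_T\vol(C)$. By Cauchy--Schwarz, \eqref{eq:K} holds with $K=\sqrt{\zeta_T}$. Corollary~\ref{cor:gap}(b) allows us to apply Theorem~\ref{thm:sweep} with $\varepsilon=\varepsilon_{\rm vol}(T)$. \qed

\section{Sweep Bound without Locality (Theorem~\ref{thm:free})}\label{app:free}
Keep the notation $c,\Phi,m$ of Appendix~\ref{app:sweep}, and put $s:=\vol(S)$. Inequalities \eqref{eq:test} and \eqref{eq:sweep} did not use \eqref{eq:K}, so both are available.

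\paragraph{Discarding large level sets.}
Let $\tau\ge0$ be the least number with $\vol(\{v:x_v>\tau\})\le\delta s$. It exists because this volume is a right-continuous step function of $\tau$ that is eventually zero. Put $y_v:=\max\{x_v-\tau,0\}$. For $h>0$, the set $S_h(y)=S_{\tau+h}(x)$ has volume at most $\delta s$, so it suffices to bound $\varphi(y)$.

For $0<h<\tau$ we have $\vol(S_h(x))>\delta s\ge\Delta(S_h(x))$. Thus \eqref{eq:layer} gives $\langle\Delta-d,y\rangle\ge\langle\Delta-d,x\rangle$. It also gives $f_e(y)\le f_e(x)$, and clearly $\|y\|_D\le\|x\|_D$. Hence $F(y)\le F(x)$. By Assumption~\ref{a1}, $m^2\ge\delta^2\alpha\beta cs$. Using \eqref{eq:test} and $\varepsilon\ge0$, we get
\begin{equation}\label{eq:lower}
-F(y)\ge\frac{m^2}{6\Phi c}-\varepsilon
\ge\frac{m^2}{6\Phi c}\Bigl(1-\frac{\varepsilon}{3D_C}\Bigr)
\ge\frac{\delta^2\alpha\beta s}{18\Phi}\Bigl(3-\frac{\varepsilon}{D_C}\Bigr)>0 .
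\end{equation}
In particular $y\ne0$, and we may assume $\varphi(y)>0$.

\paragraph{Sweeping the squared heights.}
The vector $y^2:=(y_v^2)_v$ has the same level sets as $y$. By \eqref{eq:layer},
$f_e(y^2)=\int_0^\infty2h\,w_e(S_h(y))\,dh\le2f_e(y)\max_{v\in e}y_v$, since the integrand vanishes for $h>\max_{v\in e}y_v$. Apply \eqref{eq:sweep} to $y^2$, and then use Cauchy--Schwarz:
\begin{equation}\label{eq:cheeger}
\varphi(y)\|y\|_D^2\le\sum_e\vartheta_ef_e(y^2)
\le2\sqrt{\nu(y)}\Bigl(\sum_e\vartheta_e\max_{v\in e}y_v^2\Bigr)^{1/2}
\le2\sqrt{\nu(y)}\,\|y\|_D .
\end{equation}
Cauchy--Schwarz also gives $\langle\Delta,y\rangle\le\delta\sqrt s\,\|y\|_D$. Therefore
\[
-F(y)\le\frac{2\delta\sqrt s}{\varphi(y)}\sqrt{\nu(y)}-\frac{\nu(y)}2\le\frac{2\delta^2s}{\varphi(y)^2}.
\]
Comparing with \eqref{eq:lower} yields $\varphi(y)^2\le36\Phi/\bigl(\alpha\beta(3-\varepsilon/D_C)\bigr)$. \qed

\end{document}
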